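\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathrm{E}}

\begin{document}

\title{Random Intersection Chains Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequent patterns can be detected by intersecting randomly chosen observations.
Random Intersection Chains computes $M$ independent intersections of $D$ observations each.
Many other arrangements are possible: the intersections may have different lengths, and they may share observations, as the leaves of a Random Intersection Tree do.
We ask whether any arrangement separates frequent from infrequent patterns better than chains, and prove that none does.
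If an arrangement with at most $M$ tail nodes agrees with the chains at one frequency, then it is no more likely to keep a pattern of higher frequency, and no less likely to keep a pattern of lower frequency.
This holds for all $M$, $D$ and frequencies, with no error term.
We also show that every arrangement of depth at most $D$ keeps each pattern with exactly the same probability as a suitable random number of independent chains of length $D$.
These results give nearly matching bounds on the number of tail nodes needed for prescribed error probabilities.
They also give exact bounds on the average sensitivity of monotone DNF formulas, for each size and each width, which sharpen asymptotic bounds of Scheder and Tan.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A pattern that occurs in many observations has a good chance of surviving when a few random observations are intersected, while a rare pattern does not.
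\textit{Random Intersection Trees} \citep{shah14} uses this fact to search for interactions, intersecting the observations along each path from the root of a tree to a leaf.
\textit{Random Intersection Chains} \citep{lin21} removes the branching.
It generates $M$ independent chains of length $D$, and its candidates are the patterns contained in at least one tail node.
Lin and Gao prove that suitable $M$ and $D$ make this screening step keep a frequent pattern and discard an infrequent one with any prescribed error probabilities.

However, the number of chains in their guarantee is exponential in the inverse of the gap between the two frequencies.
Chains are only the simplest way to arrange the intersections, so one may hope to do better.
For example, survival in a deep tree undergoes a phase transition as the frequency varies, and intersecting all $D$-subsets of one sample amounts to thresholding the sample frequency.
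This suggests the following question.
\begin{quote}
\emph{Among all arrangements of random intersections with a given number of tail nodes, or a given depth, which one separates frequent from infrequent patterns best?}
\end{quote}

The closest earlier work concerns Boolean formulas.
An arrangement is a monotone formula in disjunctive normal form (DNF), and chains correspond to the \textit{tribes} formula of \citet{benor85}.
The use of monotone structures to separate two probabilities goes back to \citet{moore56}.
For CNF and DNF formulas, the sharpness of the separation is limited by bounds on average sensitivity:
\citet{boppana97} bounds it by $O(D)$ for width $D$ and by $O(\log M)$ for size $M$;
\citet{traxler09} and \citet{amano11} improve the constant for width, using the method of \citet{ppz97}.
The strongest results we know are those of \citet{scheder13}.
They show that tribes is extremal among monotone formulas of given width and density, up to a factor that tends to $1$ as the width grows, and they prove the bound $(1+o(1))\log_2M$ for formulas of size $M$.
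Such bounds control $\log M$ only up to a factor, so they cannot decide whether $M$ chains can be beaten.

There is also related work in reliability theory.
\citet{kochar09} show that the maximum of $M$ independent exponential variables is least skewed when their rates are equal, and \citet{yu16} extends the comparison in the star order to all order statistics.
In our language, the theorem of Kochar and Xu says that independent chains should have equal lengths.
It does not cover intersections that share observations.

This paper answers the question exactly. Our contributions are:
(1) chains of equal length are optimal among all arrangements with the same number of tail nodes, simultaneously at all frequencies, and no other deterministic arrangement attains the bound;
(2) every arrangement of depth at most $D$ is equivalent, pattern by pattern, to a random number of chains of length $D$;
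(3) the least number of tail nodes that achieves given error probabilities is determined up to a factor caused by rounding $D$;
(4) the average sensitivity of a monotone formula is bounded exactly, for every size, width and bias.

Section~\ref{sec:preliminaries} defines the arrangements that we compare, and Section~\ref{sec:optimality} states the two main theorems.
Their consequences for computational cost and for sensitivity appear in Sections~\ref{sec:complexity} and~\ref{sec:sensitivity}.
Section~\ref{sec:numerical} works through two examples, and Section~\ref{sec:conclusion} discusses what remains open.
All proofs are in Appendix~A.

\section{Preliminaries}
\label{sec:preliminaries}

As in \citet{lin21}, an observation is a set of items of the form ``$C_j=c_j$'', and so is a pattern.
We fix one class.
The frequency of a pattern is the proportion of observations in this class that contain it.
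Logarithms are natural unless a base is shown.

An \emph{intersection scheme} is a family $\cH$ of nonempty subsets of $[n]=\{1,\dots,n\}$, where $n$ is arbitrary.
To run it, we draw observations $X_1,\dots,X_n$ from the class, uniformly and with replacement, and form the \emph{tail nodes}
\[
S_A=\bigcap_{i\in A}X_i,\qquad A\in\cH .
\]
A pattern $s$ is \emph{kept} if $s\subseteq S_A$ for some $A\in\cH$.
A member of $\cH$ that contains another member has no effect on the kept patterns, so we assume that there is none.
The number of tail nodes is $|\cH|$, and the \emph{depth} is the largest size of a member.
In a \emph{random scheme}, $\cH$ is itself drawn at random, independently of the observations.

For example, $M$ chains of length $D$ correspond to $M$ disjoint sets of size $D$.
The kept patterns are then the candidates whose confidence is examined by Random Intersection Chains.
For the basic version of Random Intersection Trees, the members of $\cH$ are the paths from a root to the last level, and random branching numbers give a random scheme.

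Call a subset of $[n]$ \emph{free} if it contains no member of $\cH$.
If $s$ has frequency $q$, then $W_q=\{i:s\subseteq X_i\}$ contains each index independently with probability $q$, and $s$ is discarded exactly when $W_q$ is free.
So the probability of discarding $s$ is
\[
z(q)=z_{\cH}(q)=\PP(W_q\text{ is free}),
\]
a nonincreasing function of the frequency alone.
For a random scheme, $z(q)=\EE[z_{\cH}(q)]$.
For $M$ chains of length $D$, $z(q)=(1-q^D)^M$.

Let $0<p_2<p_1<1$, and let $\eta_1,\eta_2>0$ satisfy $\eta_1+\eta_2<1$.
The guarantee studied by \citet{lin21} is
\begin{equation}
\label{eq:requirement}
z(p_1)\le\eta_1,\qquad z(p_2)\ge1-\eta_2 .
\end{equation}
It says that a pattern of frequency at least $p_1$ is lost with probability at most $\eta_1$, and one of frequency at most $p_2$ is kept with probability at most $\eta_2$.
We use their notation $a=\log\eta_1^{-1}$ and $b=\log(1-\eta_2)^{-1}$. Note that $a>b$.

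\section{Optimality of Random Intersection Chains}
\label{sec:optimality}

We first limit the number of tail nodes and leave the depth free, and then do the opposite.
The number of observations is never restricted.

\subsection{Schemes with a Given Number of Tail Nodes}

For chains, $1-z(q)^{1/M}$ is a power of $q$.
Our first theorem says that no scheme makes this quantity grow faster than a power.

\begin{theorem}
\label{thm:size}
Let $M\ge1$ be a real number, $0<p_2<p_1<1$ and $\gamma=\log p_1/\log p_2$.
Every scheme, random or not, that always has at most $M$ tail nodes satisfies
\begin{equation}
\label{eq:size}
1-z(p_1)^{1/M}\le\bigl[1-z(p_2)^{1/M}\bigr]^{\gamma}.
\end{equation}
A nonempty deterministic scheme attains equality if and only if it consists of $M$ chains of the same length.
\end{theorem}

Equivalently, the \emph{effective length} $D_{\rm eff}(q)$ defined by $z(q)=(1-q^{D_{\rm eff}(q)})^M$ is nondecreasing in $q$.
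Every departure from equal chains thus makes the test longer for frequent patterns than for infrequent ones, which is the opposite of what we want.
Taking $p_2$ and then $p_1$ equal to a threshold $\theta$ gives Corollary~\ref{crl:uniform}.

\begin{corollary}
\label{crl:uniform}
Let $M,D$ be positive integers and $\theta\in(0,1)$.
If a scheme with at most $M$ tail nodes has $z(\theta)=(1-\theta^D)^M$, then
\[
z(q)\ge(1-q^D)^M\ \text{ for }\theta<q<1,\qquad
z(q)\le(1-q^D)^M\ \text{ for }0<q<\theta .
\]
For a deterministic scheme other than $M$ chains of length $D$, all these inequalities are strict.
\end{corollary}

The proof of Theorem~\ref{thm:size} bounds the slope of $z$.
The slope is a sum over the outcomes in which a pattern is kept but would be lost if one observation were changed.
We charge each such outcome to two budgets.
The first is the entropy $-z\log z$, which we decompose by revealing the elements of $W_q$ gradually.
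The second is $Mz$, of which each tail node supplies $z$.
An outcome in which the pattern reaches a single tail node is charged exactly as it would be for chains, and every other outcome turns out to be strictly more expensive.

\subsection{Schemes with a Given Depth}

When only the depth is limited, the comparison with chains comes from an identity.

\begin{theorem}
\label{thm:depth}
For every scheme of depth at most $D$, random or not, there is a random variable $N$ with values in $\{0,1,2,\dots\}$ such that
\begin{equation}
\label{eq:mixture}
z(q)=\EE\bigl[(1-q^D)^N\bigr]\qquad\text{for all }q\in(0,1).
\end{equation}
If every tail node is an intersection of exactly $D$ observations, then $\EE[N]=\EE|\cH|$.
\end{theorem}

The distribution of $N$ depends on the scheme and on $D$, but not on the data.
Thus a forest of intersection trees with $D$ levels can be replaced by a random number of independent chains, without changing the expected number of tail nodes or the probability of keeping any pattern.
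For instance, take a root with two children, and put $x=1-q^2$. Then
\[
z(q)=1-2q^2+q^3=\tfrac12x+\tfrac38x^2+\tfrac1{16}x^3+\cdots .
\]
This tree acts like one chain with probability $1/2$, two chains with probability $3/8$, and so on, with two chains on average.

\begin{corollary}
\label{crl:depth}
Let $R_D=\log(1-p_1^D)/\log(1-p_2^D)$.
Every scheme of depth at most $D$ satisfies $z(p_1)\ge z(p_2)^{R_D}$, and any fixed number of chains of length $D$ attains equality.
In particular, Requirement~\eqref{eq:requirement} can hold only if $R_D\ge a/b$.
\end{corollary}

The inequality $R_D\ge a/b$ is the condition that \citet{lin21} place on the length of their chains.
Corollary~\ref{crl:depth} shows that no scheme can avoid it, however many tail nodes it has.

\section{Computational Complexity}
\label{sec:complexity}

The number of tail nodes governs the memory used by Random Intersection Chains and the number of times its subset selection is run.
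We now determine how small this number can be. Define
\[
\kappa=\frac{\log(1/p_1)}{\log(p_1/p_2)},\qquad M_0=a\Bigl(\frac ab\Bigr)^{\kappa}.
\]

\begin{theorem}
\label{thm:complexity}
If a scheme with at most $M$ tail nodes meets Requirement~\eqref{eq:requirement}, then
\[
M\ge M_0-\tfrac32a(1+\kappa).
\]
If $M_0\ge2a$, then the requirement is met by at most $e^{2\kappa/M_0}M_0/p_1+1$ chains of length
\[
D=\left\lceil\frac{\log(a/b)+\log(1+2/M_0)}{\log(p_1/p_2)}\right\rceil .
\]
\end{theorem}

If $p_2\to p_1$ or $\eta_2\to0$ with the other parameters fixed, then $\kappa/M_0\to0$.
The least number of tail nodes therefore lies between $(1-o(1))M_0$ and $(1+o(1))M_0/p_1$, where the factor $1/p_1$ comes from rounding the length up.
So the exponential dependence on the gap, including its rate, is shared by all intersection schemes.

Theorem~\ref{thm:complexity} also improves the parameter choice of \citet{lin21}.
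Their length satisfies $D^*\ge\log(2a/b)/\log(p_1/p_2)$, so their number of chains satisfies
$M^*\ge a(p_1^{-D^*}-1)\ge2^{\kappa}M_0-a$.
The factor $2^\kappa$, which is itself exponential in the inverse gap, is unnecessary.

\section{Sensitivity Analysis}
\label{sec:sensitivity}

Both main results have local forms, which say how strongly a scheme can react to a small change of frequency.
For $r>0$, define
\[
\ell(r)=-\log(1-e^{-r}),\qquad\Phi(r)=(e^r-1)\,\ell(r).
\]

\begin{theorem}
\label{thm:slope}
Let $\cH$ be a nonempty deterministic scheme, $q\in(0,1)$ and $z=z(q)$.
If $|\cH|\le M$, then
\begin{equation}
\label{eq:slope_size}
-q\log(1/q)\,z'(q)\le Mz\,\Phi\Bigl(\frac{\log(1/z)}{M}\Bigr).
\end{equation}
If the depth is at most $D$, then
\begin{equation}
\label{eq:slope_depth}
-q\,z'(q)\le\frac{D\,z\log(1/z)}{\Phi(D\log(1/q))}.
\end{equation}
Both are equalities for $M$ chains of length $D$, for all $M$, $D$ and $q$.
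\end{theorem}

The event that $W_q$ is free is described by a monotone CNF formula with $|\cH|$ clauses, in the variables $\mathbf 1\{i\notin W_q\}$.
Its density is $\mu=z(1/2)$ and its average sensitivity is ${\rm AS}=-z'(1/2)$.
For monotone formulas of width $D$, \citet{scheder13} prove ${\rm AS}\le2D\mu\log(1/\mu)(1+\varepsilon_D)$ with $\varepsilon_D\to0$.
Inequality~\eqref{eq:slope_depth} identifies the best possible factor for every $D$:
\[
1+\varepsilon_D=\frac1{\Phi(D\log2)}=1+2^{-D-1}+O(4^{-D}).
\]
For monotone formulas with $M$ clauses of arbitrary widths, Inequality~\eqref{eq:slope_size} reads
\[
{\rm AS}\le2Mv(1-v)^{M-1}\log_2(1/v),\qquad v=1-\mu^{1/M}.
\]
The right side is at most $(2/e+o(1))\log_2M$, and it is attained by every tribes formula.

\section{Numerical Studies}
\label{sec:numerical}

The values in this section are evaluations of explicit formulas and involve no simulation.

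\subsection{A Tree and Four Chains}

A binary tree with three levels has four tail nodes, and it keeps a pattern with probability $q[1-(1-2q^2+q^3)^2]$.
Table~\ref{tab:tree} compares it with four chains of length $4$.
The two agree at a frequency between $0.6$ and $0.7$.
As Corollary~\ref{crl:uniform} requires, the chains do better on both sides of that frequency.

\begin{table}[ht]
\centering
\caption{Probability of keeping a pattern of frequency $q$ with four tail nodes.}
\label{tab:tree}
\begin{tabular}{lcccccc}
\hline
$q$ & 0.3 & 0.5 & 0.6 & 0.7 & 0.8 & 0.9\\
\hline
Chains of length 4 & 0.032 & 0.228 & 0.426 & 0.667 & 0.878 & 0.986\\
Binary tree & 0.085 & 0.305 & 0.452 & 0.608 & 0.757 & 0.889\\
\hline
$D_{\rm eff}(q)$ of the tree & 3.2 & 3.5 & 3.9 & 4.4 & 5.4 & 8.2\\
\hline
\end{tabular}
\end{table}

\subsection{Separating Two Frequencies}

Let $p_1=0.5$, $p_2=0.4$ and $\eta_1=\eta_2=0.1$.
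By Theorem~\ref{thm:complexity}, every scheme needs more than $33{,}300$ tail nodes.
Direct substitution shows that $37{,}725$ chains of length $14$ suffice.
The formulas of \citet{lin21} prescribe about $302{,}000$ chains of length $17$.

\section{Conclusion}
\label{sec:conclusion}

For a given number of tail nodes, independent chains of equal length give the sharpest possible separation of frequent from infrequent patterns.
For a given depth, any scheme can be imitated, pattern by pattern, by randomizing the number of chains.

Our comparison covers schemes chosen before the observations are seen.
It does not cover stopping rules that inspect the contents of a node.
It also counts tail nodes rather than running time.
A tree computes its expensive early intersections only once, so it can still be faster on sparse data.

One question would connect the two main theorems.
If a scheme has $M_d$ members of size $d$ for each $d$, is it always equivalent to a random collection of independent chains that has, on average, $M_d$ chains of length $d$?
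Theorem~\ref{thm:depth} answers this when only one size occurs.

\appendix
\section*{Appendix A.}

We begin with four lemmas needed for Theorem~\ref{thm:size}.
Fix a nonempty deterministic scheme $\cH$ and $q\in(0,1)$, and write
\[
z=z(q),\qquad h=\log(1/q),\qquad\omega=\frac q{1-q},\qquad\pi(w)=\PP(W_q=w).
\]
For a set $w$ that is not free, let $P(w)$ be the intersection of all members of $\cH$ contained in $w$.
Then $w\setminus\{i\}$ is free if and only if $i\in P(w)$.
Let $\cB$ be the collection of non-free sets $w$ with $P(w)\ne\emptyset$.
For $w\in\cB$, put
\[
k(w)=|P(w)|,\qquad d(w)=\min\{|A|:A\in\cH,\ A\subseteq w\}.
\]
Differentiating the product measure one coordinate at a time gives the Margulis--Russo formula
\begin{equation}
\label{eq:russo}
-qz'(q)=\sum_{i=1}^n\PP(W_q\text{ is not free},\ W_q\setminus\{i\}\text{ is free})=\sum_{w\in\cB}\pi(w)k(w).
\end{equation}

Couple the sets $W_t$ by $W_t=\{i:U_i\le t\}$, where the $U_i$ are independent and uniform on $[0,1]$.
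Given $W_t=y$ with $t\le q$, the set $W_q$ arises from $y$ by adding each other index independently with probability
\[
\rho=\frac{q-t}{1-t}.
\]
Let $Z_t(y)$ be the probability that the result is free.
It is positive if $y$ is free and zero otherwise.
For free $y$ and $i\notin y$, define
\[
u_i(t,y)=1-\frac{Z_t(y\cup\{i\})}{Z_t(y)}\in[0,1].
\]
A single $u_i$ may be very small.
The first lemma, an averaging argument of Sperner type, shows that they cannot all be small on a set that completes a member of $\cH$.

\begin{lemma}
\label{lem:average}
Let $0<t<q$, let $y$ be free, and let $R$ be a set of size $r$, disjoint from $y$, such that $y\cup R$ is not free. Then
\[
\frac1r\sum_{i\in R}u_i(t,y)\ge u_r^*:=\frac{\rho^{r-1}(1-\rho)}{1-\rho^r}.
\]
If $\cH=\{A\}$ and $R=A\setminus y$, then $u_i(t,y)=u_r^*$ for every $i\in R$.
\end{lemma}

\begin{proof}
Condition on $W_t=y$, and let $J=|W_q\cap R|$.
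Put $b_j=\binom rj\rho^j(1-\rho)^{r-j}$ and $\phi_j=\PP(W_q\text{ is free}\mid J=j)$.
A uniform $(j+1)$-subset of $R$ can be obtained by adding a random element to a uniform $j$-subset, so $\phi_0\ge\phi_1\ge\dots\ge\phi_r=0$.
By Chebyshev's sum inequality on $\{0,\dots,r-1\}$,
\[
\rho\sum_{i\in R}(1-u_i)=\EE[J\mid W_q\text{ is free}]
=\frac{\sum_{j<r}jb_j\phi_j}{\sum_{j<r}b_j\phi_j}
\le\frac{\sum_{j<r}jb_j}{\sum_{j<r}b_j}
=\frac{r(\rho-\rho^r)}{1-\rho^r}.
\]
Rearranging proves the inequality.
In the last case of the lemma, $Z_t(y)=1-\rho^r$ and $Z_t(y\cup\{i\})=1-\rho^{r-1}$.
\end{proof}

Define
\[
g(u)=1+\frac{(1-u)\log(1-u)}u=\sum_{j\ge1}\frac{u^j}{j(j+1)},\qquad0\le u\le1,
\]
where the series gives the values at the endpoints.
This function is nonnegative, increasing and convex, with $g(u)\ge u/2$ and $g(1)=1$.
We will substitute $t=q(1-v)$, for which
\[
\frac{1-q}{1-t}=\frac1{1+\omega v},\qquad\rho=\frac{\omega v}{1+\omega v}.
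\]
With this value of $\rho$ in $u_r^*$, define for integers $1\le k\le d$
\begin{equation}
\label{eq:L}
L(k,d)=\int_0^1\frac1{1+\omega v}\sum_{r=1}^kr\binom kr(1-v)^{d-r}v^{r-1}g(u_r^*)\,dv .
\end{equation}

The next lemma is the entropy budget.
Revealing only the elements that are present is the negative-fields localization of \citet{chen22}, and the entropy identity along it is a standard chain rule.
The term $r=1$ counts forced coordinates, in the spirit of \citet{ppz97} and \citet{scheder13}.
The terms $r\ge2$, supplied by Lemma~\ref{lem:average}, are what make the bound exact for chains.

\begin{lemma}
\label{lem:entropy}
We have
\begin{equation}
\label{eq:entropy}
\sum_{w\in\cB}\pi(w)\,L(k(w),d(w))\le-z\log z .
\end{equation}
Moreover $L(d,d)=\Phi(dh)$, and for $1\le k<d$, with $m=dh$ and $\beta=(k-1)/d$,
\begin{equation}
\label{eq:L_lower}
\frac{L(k,d)}{kh}\ge\frac1{m+1}+\frac{\beta}{(m+3)(m+6)}.
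\end{equation}
\end{lemma}

\begin{proof}
Let $F(t)=\EE[Z_t(W_t)\log Z_t(W_t)]$, with $0\log0=0$.
This function is continuous on $[0,q]$, with $F(0)=z\log z$ and $F(q)=0$.
For a set function $f$, write $\Delta f(y)=\sum_{i\notin y}[f(y\cup\{i\})-f(y)]$.
Differentiation of the product measures gives
\[
\frac d{dt}\EE[f(W_t)]=\frac{\EE[\Delta f(W_t)]}{1-t},\qquad
\frac{\partial}{\partial t}Z_t(y)=-\frac{\Delta Z_t(y)}{1-t}.
\]
Abbreviate $Z=Z_t(y)$ and $Z^i=Z_t(y\cup\{i\})$. For $0<t<q$ it follows that
\begin{align*}
(1-t)F'(t)
&=\sum_{y\text{ free}}\PP(W_t=y)\sum_{i\notin y}\Bigl[Z^i\log\frac{Z^i}Z+Z-Z^i\Bigr]\\
&=\sum_{y\text{ free}}\PP(W_t=y)\sum_{i\notin y}(Z-Z^i)\,g(u_i(t,y)).
\end{align*}
Here $Z-Z^i$ is the conditional probability that $W_q$ is free and $W_q\cup\{i\}$ is not.
This happens exactly when $W_q=w\setminus\{i\}$ for some $w\in\cB$ with $i\in P(w)$.
For $y\subseteq w\setminus\{i\}$ and $t=q(1-v)$,
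\[
\PP(W_q=w\setminus\{i\},\,W_t=y)=\frac{1-q}q\,\pi(w)\,(1-v)^{|y|}v^{|w\setminus y|-1}.
\]
Integrating $F'$ therefore yields the identity
\begin{equation}
\label{eq:identity}
-z\log z=\sum_{w\in\cB}\pi(w)\int_0^1\frac1{1+\omega v}\sum_{y\subsetneq w}(1-v)^{|y|}v^{|w\setminus y|-1}\sum_{i\in P(w)\setminus y}g(u_i(t,y))\,dv .
\end{equation}

Fix $w\in\cB$, and choose a member $A\subseteq w$ of size $d=d(w)$.
All terms in \eqref{eq:identity} are nonnegative.
Keep only those with
\[
y=(A\setminus R)\cup y',\qquad\emptyset\ne R\subseteq P(w),\qquad y'\subseteq w\setminus A .
\]
Such a set $y$ is free, $P(w)\setminus y=R$, and $y\cup R\supseteq A$.
By Lemma~\ref{lem:average} and Jensen's inequality, the innermost sum is at least $rg(u_r^*)$, where $r=|R|$.
For fixed $R$, the weights $(1-v)^{|y|}v^{|w\setminus y|-1}$ sum over $y'$ to $(1-v)^{d-r}v^{r-1}$.
Summing over $R$ proves \eqref{eq:entropy}.

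If $n=d$ and $\cH=\{[d]\}$, then no term is dropped and each $u_i$ equals $u_r^*$.
So \eqref{eq:entropy} is the equality $q^dL(d,d)=-(1-q^d)\log(1-q^d)$, that is, $L(d,d)=\Phi(dh)$.

Now let $k<d$, so that $d\ge2$.
We bound the terms $r=1$ and $r=2$ of \eqref{eq:L}.
Since $u_1^*=1$, Jensen's inequality for the ${\rm Beta}(1,d)$ distribution shows that the first is
\[
k\int_0^1\frac{(1-v)^{d-1}}{1+\omega v}\,dv\ge\frac kd\cdot\frac1{1+\omega/(d+1)}\ge\frac k{d+\omega}.
\]
Since $u_2^*=\omega v/(1+2\omega v)$ and $g(u)\ge u/2$, the second (which is zero if $k=1$) is at least
\[
\frac{k(k-1)\omega}2\int_0^1\frac{v^2(1-v)^{d-2}}{(1+\omega v)(1+2\omega v)}\,dv
\ge\frac{k\beta\omega}{(d+3\omega)(d+6\omega)}.
\]
The last step is again Jensen's inequality.
The weight $v^2(1-v)^{d-2}$ has total mass $2/(d^3-d)\ge2/d^3$ and mean $3/(d+2)\le3/d$, and $1/[(1+\omega v)(1+2\omega v)]$ is convex and decreasing in $v$.
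Hence
\[
\frac{L(k,d)}k\ge\frac1{d+\omega}+\frac{\beta\omega}{(d+3\omega)(d+6\omega)}.
\]
The right side decreases in $\omega$, because its derivative is at most $-(d+\omega)^{-2}+[(d+3\omega)(d+6\omega)]^{-1}<0$.
As $\omega=1/(e^h-1)\le1/h$, we may replace $\omega$ by $1/h$, which gives \eqref{eq:L_lower}.
\end{proof}

The second budget comes from the tail nodes. For $w\in\cB$, define
\[
T(w)=\bigl(1-q^{k(w)}\bigr)\sum_{A\in\cH,\,A\subseteq w}q^{-|A|}.
\]

\begin{lemma}
\label{lem:budget}
We have $\sum_{w\in\cB}\pi(w)T(w)\le|\cH|\,z$.
The inequality is strict if there are $A\in\cH$ and a free set $y$ with $y\cup A\notin\cB$.
\end{lemma}

\begin{proof}
Fix $A\in\cH$ and $w\in\cB$ with $A\subseteq w$.
The event $W_q\cup A=w$ has probability $\pi(w)q^{-|A|}$ and does not depend on the coordinates in $A$.
On this event, $W_q$ is free whenever it omits an element of $P(w)\subseteq A$.
Thus
\[
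\sum_{w\in\cB,\,w\supseteq A}\pi(w)q^{-|A|}\bigl(1-q^{k(w)}\bigr)\le\PP(W_q\text{ is free},\ W_q\cup A\in\cB)\le z .
\]
A free set $y$ with $y\cup A\notin\cB$ makes the last inequality strict.
Summing over $A$ completes the proof.
\end{proof}

To combine the budgets, expand the logarithm in the definition of $\Phi$:
\[
\Phi(r)=1-\sum_{j\ge1}\frac{e^{-jr}}{j(j+1)}.
\]
So $\Phi$ is strictly increasing and strictly concave, with $\Phi(0+)=0$ and $\Phi<1$.
Consequently the function
\[
\Psi(L,T)=T\,\Phi(L/T),\qquad L,T>0,
\]
is homogeneous of degree one and strictly increasing in each variable.
From $\ell(\ell(\tau))=\tau$ and $e^{\ell(\tau)}-1=1/(e^\tau-1)$ we obtain
\begin{equation}
\label{eq:Psi}
\Psi\bigl(\Phi(\tau),e^\tau-1\bigr)=(e^\tau-1)\,\Phi(\ell(\tau))=\tau\qquad\text{for all }\tau>0 .
\end{equation}

\begin{lemma}
\label{lem:local}
Every $w\in\cB$ satisfies $k(w)h\le\Psi\bigl(L(k(w),d(w)),T(w)\bigr)$.
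Equality holds if and only if $w$ contains exactly one member of $\cH$.
\end{lemma}

\begin{proof}
Write $k,d,L,T$ for the quantities attached to $w$, and let $m=dh$.
If $w$ contains one member, then $k=d$, $L=\Phi(m)$ and $T=e^m-1$, so equality follows from \eqref{eq:Psi}.

Suppose that $w$ contains at least two members.
No member contains another, so $k<d$.
Put $\alpha=kh$ and $\beta=(k-1)/d$, and define
\[
E(\tau)=\frac{e^\tau-1}\tau=\int_0^1e^{\tau v}\,dv,\qquad\psi=\log E .
\]
The integral shows that $\psi$ is convex and $0<\psi'<1$.
It suffices to find $\tau>0$ such that
\begin{equation}
\label{eq:goal}
L/\alpha\ge1/\tau\qquad\text{and}\qquad T/\alpha\ge E(\tau).
\end{equation}
Indeed, $\Phi(\tau)<1$ and \eqref{eq:Psi} then give $\Psi(L,T)\ge(\alpha/\tau)\Psi(1,e^\tau-1)>\alpha$.
We take
\[
\tau=m+1-\beta\delta,\qquad
\delta=\begin{cases}0,&m\le2,\\1/5,&2<m\le4,\\1/3,&m>4.\end{cases}
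\]
This choice of $\delta$ has three properties:
\begin{equation}
\label{eq:delta}
\delta\le\frac{(m+1)^2}{m^2+10m+19},\qquad
2\delta\le1-\frac1{E(m)},\qquad
\psi(m+1-\delta)\le\psi(m)+\log2 .
\end{equation}
The first holds because the fraction is increasing in $m$ and equals $9/43$ at $m=2$ and $1/3$ at $m=4$.
The second holds because $E$ is increasing, $E>1$ and $E(2)>3$.
For the third, when $m>4$ we use $\psi'<1$ and $2/3<\log2$.
In the other two ranges, convexity of $\psi$ reduces the claim to the right endpoint, where
\[
E(3)<6.37<2E(2),\qquad E(4.8)<26<2E(4).
\]

Let $\varepsilon=(m+1)/[(m+3)(m+6)]$.
By \eqref{eq:L_lower}, $\beta\le1$ and the first property,
\[
\frac\alpha L\le\frac{m+1}{1+\beta\varepsilon}
\le m+1-\beta\,\frac{(m+1)\varepsilon}{1+\varepsilon}
=m+1-\beta\,\frac{(m+1)^2}{m^2+10m+19}\le\tau .
\]
This is the first half of \eqref{eq:goal}.

Since $w$ contains two members of size at least $d$, we have $T\ge2e^m(1-e^{-\alpha})$, that is, $T/\alpha\ge2e^{m-\alpha}E(\alpha)$.
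Convexity gives $\psi(\alpha)\ge\psi(m)-(m-\alpha)\psi'(m)$, and $1-\psi'(m)=(1-1/E(m))/m$. Therefore
\[
\log\frac T\alpha\ge\log2+\psi(m)+\Bigl(1-\frac kd\Bigr)\Bigl(1-\frac1{E(m)}\Bigr).
\]
As $d-k\ge1$, we have $1-\beta=(d-k+1)/d\le2(1-k/d)$.
The second and third properties in \eqref{eq:delta}, followed by $\psi'<1$, now give
\[
\log\frac T\alpha\ge\psi(m+1-\delta)+(1-\beta)\delta\ge\psi(\tau).
\]
This is the second half of \eqref{eq:goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:size}]
First let $\cH$ be deterministic and nonempty, and write $L(w)=L(k(w),d(w))$.
We apply in turn Equation~\eqref{eq:russo} with Lemma~\ref{lem:local}, Jensen's inequality for $\Phi$ with weights proportional to $\pi(w)T(w)$, and Lemmas~\ref{lem:entropy} and~\ref{lem:budget}:
\begin{equation}
\label{eq:chain}
\begin{aligned}
-qh\,z'(q)&\le\sum_{w\in\cB}\pi(w)\Psi\bigl(L(w),T(w)\bigr)\\
&\le\Psi\Bigl(\sum_{w\in\cB}\pi(w)L(w),\ \sum_{w\in\cB}\pi(w)T(w)\Bigr)
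\le\Psi(-z\log z,\,Mz).
\end{aligned}
\end{equation}
This is Inequality~\eqref{eq:slope_size}.

Suppose that equality holds throughout \eqref{eq:chain} at some $q$.
Then $|\cH|=M$, Lemma~\ref{lem:budget} is an equality, and every $w\in\cB$ contains exactly one member.
If distinct members $A$ and $B$ intersected, then $y=B\setminus A$ would be a proper subset of $B$, hence free.
But $y\cup A$ contains two members and so is not in $\cB$, which makes Lemma~\ref{lem:budget} strict.
Hence the members are disjoint.
Each member $A$ lies in $\cB$ and has $L(A)/T(A)=\ell(|A|h)$.
Equality in Jensen's inequality forces these ratios to agree, so all members have the same size.
Thus \eqref{eq:slope_size} is strict at every $q$ unless $\cH$ consists of $M$ chains of the same length.

Now regard $q=e^{-h}$ and $r=-M^{-1}\log z(q)$ as functions of $h>0$.
We have $dr/dh=qz'(q)/(Mz)$ and $\ell'(r)=-1/(e^r-1)$.
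So \eqref{eq:slope_size} says that
\[
h\,\frac{d}{dh}\ell(r)=\frac{-qh\,z'(q)}{Mz\,(e^r-1)}\le\frac{\Phi(r)}{e^r-1}=\ell(r).
\]
Hence $D_{\rm eff}(q)=\ell(r)/h$ is nonincreasing in $h$, and so nondecreasing in $q$. It follows that
\[
1-z(p_1)^{1/M}=p_1^{D_{\rm eff}(p_1)}\le p_1^{D_{\rm eff}(p_2)}=\bigl[1-z(p_2)^{1/M}\bigr]^\gamma .
\]
For $M$ chains of the same length, $D_{\rm eff}$ is constant.
For every other nonempty deterministic scheme it is strictly increasing, by the previous paragraph.
This settles the equality case.
The empty scheme has $z\equiv1$ and satisfies \eqref{eq:size} trivially.

It remains to treat random schemes.
This step is a case of the closure under mixtures in \citet[Lemma~3.1]{xu12}, and we include the short argument.
Inequality~\eqref{eq:size} is equivalent to $z(p_1)\ge G(z(p_2))$, where $G(u)=[1-(1-u^{1/M})^\gamma]^M$.
At $u=(1-e^{-x})^M$,
\[
G'(u)=\gamma e^{(1-\gamma)x}\Bigl(\frac{1-e^{-\gamma x}}{1-e^{-x}}\Bigr)^{M-1}.
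\]
The fraction has logarithmic derivative $[1/E(\gamma x)-1/E(x)]/x>0$, since $0<\gamma<1$.
So $G'$ is increasing and $G$ is convex on $[0,1]$.
Therefore $\EE[z_{\cH}(p_1)]\ge\EE[G(z_{\cH}(p_2))]\ge G(\EE[z_{\cH}(p_2)])$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:depth}]
It is enough to treat deterministic schemes, because for a random scheme we can draw $\cH$ first and then $N$.

For any family $\cG$ of subsets of $[n]$ of size at most $D$, let $z_{\cG}(q)$ be the probability that $W_q$ contains no member of $\cG$.
Here members may contain one another, and $z_{\cG}\equiv0$ if $\emptyset\in\cG$.
Suppose that $\emptyset\notin\cG$, and order $\cG$ arbitrarily.
For $i\in A\in\cG$, define
\[
\cG_{A,i}=\{B\setminus A:\ B\in\cG,\text{ and }B\text{ precedes }A\text{ or }i\notin B\}.
\]
Its members again have size at most $D$.
Consider the event that $A$ is the first member of $\cG$ contained in $W_q$, while $W_q\setminus\{i\}$ contains no member.
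It is impossible for $i\notin A$.
For $i\in A$, it occurs exactly when $A\subseteq W_q$ and $W_q$ contains no member of $\cG_{A,i}$, and these two conditions are independent.
So the first equality in \eqref{eq:russo}, applied to $\cG$, gives
\[
-q\,z_{\cG}'(q)=\sum_{A\in\cG}\sum_{i\in A}q^{|A|}z_{\cG_{A,i}}(q).
\]

Put $x=1-q^D$, so that $\frac d{dx}=-\frac1Dq^{1-D}\frac d{dq}$.
For every integer $j\ge0$,
\[
\frac d{dx}\bigl[q^{-j}z_{\cG}\bigr]
=\frac jD\,q^{-(j+D)}z_{\cG}+\frac1D\sum_{A\in\cG}\sum_{i\in A}q^{-(j+D-|A|)}z_{\cG_{A,i}} .
\]
Since $|A|\le D$, the right side is a nonnegative combination of functions of the same form $q^{-j'}z_{\cG'}$ with $j'\ge0$.
By induction, every derivative of $z_{\cH}$ with respect to $x$ is such a combination.
In particular, all these derivatives are nonnegative at $x=0$.

The function $z_{\cH}$ is a polynomial in $q=(1-x)^{1/D}$, so it is analytic for $|x|<1$.
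Hence $z_{\cH}=\sum_{j\ge0}c_jx^j$ there, with all $c_j\ge0$.
Letting $x\uparrow1$ gives $\sum_jc_j=z_{\cH}(0)=1$.
Thus \eqref{eq:mixture} holds with $\PP(N=j)=c_j$.

Finally, by monotone convergence,
\[
\EE[N]=\lim_{x\uparrow1}\frac{1-\EE[x^N]}{1-x}=\lim_{q\downarrow0}\frac{1-z_{\cH}(q)}{q^D}.
\]
If all members have size $D$, then inclusion--exclusion gives $1-z_{\cH}(q)=|\cH|q^D+O(q^{D+1})$, and the limit is $|\cH|$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{crl:depth}]
Let $V=(1-p_2^D)^N$, with $N$ as in Theorem~\ref{thm:depth}.
Since $R_D>1$, Jensen's inequality gives
\[
z(p_1)=\EE[V^{R_D}]\ge(\EE[V])^{R_D}=z(p_2)^{R_D},
\]
with equality when $N$ is constant.
Under Requirement~\eqref{eq:requirement}, this implies $e^{-a}\ge e^{-bR_D}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:complexity}]
A scheme that meets the requirement is not always empty, so $M\ge1$.
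Let $c=a(1+\kappa)/2$, and apply Theorem~\ref{thm:size} with $M'=M+c$ in place of $M$.
Using $xe^{-x/2}\le1-e^{-x}\le x$ for $x\ge0$, we get
\[
\frac a{M'}\,e^{-a/(2M')}\le1-e^{-a/M'}\le\bigl(1-e^{-b/M'}\bigr)^\gamma\le\Bigl(\frac b{M'}\Bigr)^\gamma .
\]
Since $1/(1-\gamma)=1+\kappa$, this rearranges to $M_0\le M'e^{c/M'}$.
Now $c/M'\le1$ and $e^x\le1+2x$ on $[0,1]$, so $M_0\le M'+2c=M+3c$.
This proves the lower bound.

For the upper bound, put $\varepsilon=2/M_0$ and $r_j=-\log(1-p_j^D)$ for $j=1,2$.
The choice of $D$ gives
\[
\Bigl(\frac{p_1}{p_2}\Bigr)^D\ge(1+\varepsilon)\frac ab,\qquad
M_0\le a\,p_1^{-D}\le\frac{(1+\varepsilon)^\kappa M_0}{p_1}.
\]
In particular $p_1^D\le a/M_0\le1/2$, so $p_1^D\le r_1\le2p_1^D\le\varepsilon a$.
Also $r_2/r_1\le(p_2/p_1)^D$, because $-\log(1-x)/x$ is increasing.
Take $M=\lceil a/r_1\rceil$ chains. Then
\[
Mr_1\ge a,\qquad Mr_2\le(a+r_1)\frac{r_2}{r_1}\le(1+\varepsilon)a\Bigl(\frac{p_2}{p_1}\Bigr)^D\le b,
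\]
which is Requirement~\eqref{eq:requirement}.
Moreover $M\le ap_1^{-D}+1\le e^{2\kappa/M_0}M_0/p_1+1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:slope}]
Inequality~\eqref{eq:slope_size} was proved in \eqref{eq:chain}.
By Corollary~\ref{crl:depth}, the positive function $\log z(q)/\log(1-q^D)$ is nonincreasing in $q$.
Taking its logarithmic derivative gives
\[
\frac{-qz'(q)}{z\log(1/z)}\le\frac{Dq^D}{-(1-q^D)\log(1-q^D)}=\frac D{\Phi(D\log(1/q))},
\]
which is \eqref{eq:slope_depth}.
For $M$ chains of length $D$, both this function and $D_{\rm eff}$ are constant, so both inequalities are equalities.
\end{proof}

\end{document}
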